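# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE KAPLAN–MEIER MEASURE, WITH APPLICATION TO VARIABLE KERNEL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Schäfer's (1986) theorem that the Kaplan–Meier measure converges almost surely at the rate $\sqrt{p_n\log(n)/n}$, uniformly over intervals of mass at most $p_n$. Here lifetimes and censoring times are independent and continuously distributed, $\log(n)/n\le p_n\le1$, and the intervals lie in a range $[0,B]$ on which the probability of being at risk stays positive. A pathwise inequality reduces the theorem to Bernstein's inequality, so no earlier convergence result for the estimator is needed. Under Schäfer's positivity and Lipschitz conditions, his rates for variable kernel estimators then follow from one perturbation lemma.

*Key words and phrases.* Random censorship, product-limit estimator, oscillation modulus, variable kernel estimator.

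## 1. Introduction.

Let $(T_i)$ and $(C_i)$ be independent sequences of i.i.d. nonnegative lifetimes and censoring times, with continuous survival functions $F$ and $G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i<C_i\}$ for $i\le n$. Let $F_n$ be the estimator of Kaplan and Meier (1958), and write $F(I)$ and $F_n(I)$ for the masses given to an interval $I$. Schäfer (1986) extended a bound of Stute (1982) to censored data: if $F(B)G(B)>0$, $p_n\to0$ and $np_n/\log(n)\to\infty$, then

$$
\sup_{I\subset[0,B],\ F(I)\le p_n}|F_n(I)-F(I)|=O\Big(\sqrt{p_n\log(n)/n}\Big)\quad\text{a.s.}\tag{1}
$$

His proof first treats an auxiliary measure $F_n^*$, in which $G$ is regarded as known. The passage from $F_n^*$ to $F_n$ rests on the uniform convergence theorem of Földes and Rejtő (1981), applied to the Kaplan–Meier estimator of $G$. One may instead approximate $F_n-F$ by an average of i.i.d. processes (Lo and Singh (1986); Major and Rejtő (1988)), but then a remainder has to be estimated. Exact limit laws for the increments, which we do not pursue, are due to Deheuvels and Einmahl (2000).

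The proof given here needs no global convergence theorem, no estimator of $G$ and no remainder estimate. We show that, sample by sample, the local error of $F_n$ is bounded by a multiple of the local size of one centered i.i.d. average (Theorem 3.1). There are two reasons. The random weights linking the two are monotone, so they can be taken out of the integrals. Also, the error accumulated before an interval of mass $p$ is a sum of about $1/p$ local errors, but it enters with a factor $p$. The global rate thus becomes the case $p_n=1$ of the result, instead of an input to it.

The identity behind Theorem 3.1 is the classical Duhamel equation (Gill (1980); Gill and Johansen (1990)), which we derive in one line. Bitouzé, Laurent and Massart (1999) combined it with empirical process theory to obtain a global exponential inequality, on which Goldberg (2019) based Bernstein-type bounds for Kaplan–Meier integrals. The grid argument in Lemma 3.2 is Schäfer's. Our contribution is the pathwise local comparison, which we have not found in the literature.

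Section 4 concerns the variable kernel estimator of Breiman, Meisel and Purcell (1977), in the censored form studied by Schäfer (1986); see Weißbach (2004) for more general bandwidths. Schäfer bounds its error by three separate calculations. We obtain all three bounds from one deterministic lemma, by viewing the bias as another perturbation of the underlying measure.

Theorem 3.3, Corollary 3.4 and Theorem 4.2 below contain Schäfer's Theorem 3.1, Corollary 3.2 and Theorem 4.1, respectively.

## 2. Notation and assumptions.

Throughout, $F$ and $G$ are continuous and $\theta:=F(B)G(B)>0$. Section 3 assumes nothing more. We discard the null event on which observations are tied or equal to $0$.

A survival function and its positive measure share a symbol, so that $F(t)=P(T>t)$ and $F(dt)=P(T\in dt)$. The hazard measure is $H(dt)=F(dt)/F(t)$. Let $Y_n(t)=n^{-1}\#\{i\le n:X_i\ge t\}$, and let $\tilde F_n$ put mass $1/n$ on each uncensored observation. Then

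$$
F_n(t)=\prod_{X_i\le t}\Big(1-\frac1{nY_n(X_i)}\Big)^{\delta_i},\qquad
H_n(dt)=\frac{\tilde F_n(dt)}{Y_n(t)},\qquad
F_n^*(dt)=\frac{\tilde F_n(dt)}{G(t)}
$$

are the Kaplan–Meier estimator, the Nelson–Aalen estimator and Schäfer's auxiliary measure.

For a finite signed measure $\sigma$ on $[0,B]$, put

$$
\|\sigma\|_p=\sup\{|\sigma(I)|:\ I\subset[0,B]\text{ an interval},\ F(I)\le p\}.
$$

An interval of mass at most $jp$ can be cut into $j$ intervals of mass at most $p$. Hence

$$
\|\sigma\|_{jp}\le j\|\sigma\|_p\quad(j\in\mathbb N),\qquad\text{and so}\qquad p\|\sigma\|_1\le2\|\sigma\|_p\quad(0\le p\le1).\tag{2}
$$

If $w\ge0$ is nondecreasing, then $\int_Iw\,d\sigma=\int_0^{w(B)}\sigma(I\cap\{w>y\})\,dy$, and each $I\cap\{w>y\}$ is a subinterval of $I$. This gives a form of the second mean value theorem:

$$
\|w\sigma\|_p\le w(B)\|\sigma\|_p.\tag{3}
$$

We use Bernstein's inequality (see Bennett (1962)) in the following form. If $Z_1,\dots,Z_n$ are i.i.d. with values in $[0,L]$ and mean at most $q$, so that their variance is at most $Lq$, then their average $\bar Z_n$ satisfies

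$$
P(|\bar Z_n-EZ_1|>u)\le2\exp\Big(-\frac{nu^2}{2L(q+u)}\Big),\qquad u>0.\tag{4}
$$

In Section 4 only, $T$ has a density $f$ which, on $[0,B]$, satisfies $0<m\le f\le M$ and is Lipschitz with constant $L_f$. The kernel $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-\frac12,\frac12]$ and has integral $1$.

## 3. Local convergence of the product-limit measure.

Suppose $Y_n(B)>0$, and define on $[0,B]$

$$
\nu_n(dt)=\tilde F_n(dt)-Y_n(t)H(dt),\qquad v_n(t)=F_n(t-)/Y_n(t).
$$

The function $v_n$ is nondecreasing: an uncensored observation multiplies $F_n$ and $Y_n$ by the same factor, while a censored one lowers only $Y_n$. The jump of $F_n$ at an uncensored $X_i$ has size $v_n(X_i)/n$, so

$$
F_n(dt)=v_n(t)\tilde F_n(dt)=v_n(t)\nu_n(dt)+F_n(t-)H(dt).\tag{5}
$$

**THEOREM 3.1.** *If $Y_n(B)>0$, then for $0\le p\le1$,*

$$
\|F_n-F\|_p\le\frac{3\,\|\nu_n\|_p}{F(B)Y_n(B)},\qquad
\|H_n-H\|_p\le\frac{\|\nu_n\|_p}{Y_n(B)}.
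$$

**PROOF.** Put $Q=F_n/F$ and $w_n=v_n/F$. The product rule and (5) give the Duhamel equation

$$
dQ(t)=\frac{F_n(t-)H(dt)-F_n(dt)}{F(t)}=-w_n(t)\nu_n(dt),\qquad Q(0)=1.
$$

The last term of (5) equals $Q(t-)F(dt)$. Therefore

$$
F_n(I)-F(I)=\int_Iv_n\,d\nu_n-\int_I\Big(\int_{[0,t)}w_n\,d\nu_n\Big)F(dt).
$$

Both $v_n$ and $w_n$ are nondecreasing and at most $1/(F(B)Y_n(B))$. By (3) and then (2),

$$
\|F_n-F\|_p\le\frac{\|\nu_n\|_p+p\|\nu_n\|_1}{F(B)Y_n(B)}\le\frac{3\,\|\nu_n\|_p}{F(B)Y_n(B)}.
$$

For $H_n$, apply (3) to $H_n-H=\nu_n/Y_n$. □

It remains to bound averages of i.i.d. measures.

**LEMMA 3.2.** *Let $\bar\xi_n$ be the average of $n$ i.i.d. positive random measures on $[0,B]$, each of total mass at most $L$ and with mean measure $\mu\le F$. For $0\le p\le1$ and $0<\varepsilon<1$,*

$$
P(\|\bar\xi_n-\mu\|_p>\varepsilon)\le50\,\varepsilon^{-2}\exp\Big(-\frac{n\varepsilon^2}{8L(p+\varepsilon)}\Big).
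$$

**PROOF.** Cut $[0,B]$ into at most $5/\varepsilon$ intervals of $F$-mass at most $\varepsilon/4$, and call a union of consecutive pieces a block. Any interval $I$ lies between blocks $J\subset I\subset J'$ with $F(J'\setminus J)\le\varepsilon/2$, where $J$ may be empty. By positivity,

$$
(\bar\xi_n-\mu)(J)-\varepsilon/2\le(\bar\xi_n-\mu)(I)\le(\bar\xi_n-\mu)(J')+\varepsilon/2.
$$

So $\|\bar\xi_n-\mu\|_p>\varepsilon$ forces a deviation greater than $\varepsilon/2$ on a nonempty block of mass at most $p+\varepsilon/2$. There are at most $25/\varepsilon^2$ such blocks, and (4) applies to each. □

**THEOREM 3.3.** *There are $c_1,c_2>0$, depending only on $\theta$, such that for all $n$, $0\le p\le1$ and $0<\varepsilon<1$,*

$$
P(\|F_n-F\|_p>\varepsilon)\le c_1\varepsilon^{-2}\exp\Big(-\frac{c_2n\varepsilon^2}{p+\varepsilon}\Big).
$$

*The same bound holds for $H_n-H$ and for $F_n^*-F$.*

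**PROOF.** On $[0,B]$, each of $\tilde F_n$, $Y_nH$ and $F_n^*$ is an average of i.i.d. positive measures of mass at most $1/\theta$. By the independence of $T$ and $C$, the first two have the same mean $G(t)F(dt)$, and the third has mean $F$. Lemma 3.2 thus applies to all three, which settles the claim for $F_n^*$.

If $Y_n(B)\ge\theta/2$, Theorem 3.1 bounds $\|F_n-F\|_p$ and $\|H_n-H\|_p$ by $6\theta^{-2}\|\nu_n\|_p$. For this to exceed $\varepsilon$, one of $\tilde F_n$ and $Y_nH$ must differ from their common mean by more than $\theta^2\varepsilon/12$ in $\|\cdot\|_p$. The lemma bounds the probability of that event as required. Finally, (4) gives $P(Y_n(B)<\theta/2)\le2e^{-n\theta/12}$, which is absorbed in the bound because $\varepsilon^2/(p+\varepsilon)\le1$. □

**COROLLARY 3.4.** *Let $\log(n)/n\le p_n\le1$ for large $n$, and put $\varepsilon_n=\sqrt{p_n\log(n)/n}$. Almost surely,*

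$$
\|F_n-F\|_{p_n}+\|H_n-H\|_{p_n}+\|F_n^*-F\|_{p_n}=O(\varepsilon_n),\tag{6}
$$

$$
\|F_n-F_n^*\|_{p_n}=O\Big(p_n\sqrt{\log(n)/n}\Big).\tag{7}
$$

**PROOF.** We have $\varepsilon_n\to0$, and $1/n\le\varepsilon_n\le p_n$ for large $n$. With $\varepsilon=\lambda\varepsilon_n$ and $\lambda\ge1$, the bound in Theorem 3.3 is at most $c_1n^{2-c_2\lambda/2}$. This is summable for large $\lambda$, so the Borel–Cantelli lemma gives (6), and with it (1).

Statement (7) is an intermediate step in Schäfer's proof; here it is a by-product. By (5), $F_n(dt)=v_n(t)G(t)F_n^*(dt)$, and on $[0,B]$

$$
|v_n(t)G(t)-1|\le\frac{|F_n(t-)-F(t)|+|Y_n(t)-F(t)G(t)|}{Y_n(B)}.
$$

Both terms in the numerator are a.s. $O(\sqrt{\log(n)/n})$, uniformly in $t$. For the first, take $p_n=1$ in (6). For the second, apply Lemma 3.2 with $p=1$ and Borel–Cantelli to the unit masses at the $X_i$. Here the law of $X$ replaces $F$, which is allowed since the lemma uses only continuity. As $Y_n(B)\to\theta$ and $\|F_n^*\|_{p_n}=O(p_n)$ a.s., (7) follows. □

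## 4. Convergence rates for the variable kernel estimator.

Put $k(r,u)=r^{-1}K(u/r)$, with $k=0$ when $r$ is $0$ or $\infty$. Given $p>0$, $x\in\mathbb R$ and positive measures $\mu,\pi$ on $\mathbb R$, define

$$
\rho_\pi(t)=\inf\{r>0:\pi(t-r/2,\,t+r/2]\ge p\},\qquad
\Phi(\pi,\mu)=\int k(\rho_\pi(t),x-t)\,\mu(dt).
$$

Thus $\pi$ selects the bandwidths and $\mu$ is smoothed. With $p=p_n$, the estimator and Schäfer's two intermediate functions are

$$
f_n(x)=\Phi(F_n,F_n),\qquad f_n^1(x)=\Phi(F,F_n),\qquad f_n^2(x)=\Phi(F,F).
$$

**LEMMA 4.1.** *Let $W=[x-4p/m,\,x+4p/m]$. Suppose that $\pi$ has a density between $m$ and $M$ on $W$, and that $|\mu(I)-\pi(I)|\le\varepsilon\le p/2$ for all intervals $I\subset W$. Then*

$$
|\Phi(\mu,\mu)-\Phi(\pi,\mu)|+|\Phi(\pi,\mu)-\Phi(\pi,\pi)|\le c\,\varepsilon/p,
$$

*where $c$ depends only on $m$, $M$ and $K$.*

**PROOF.** Replace $\mu$ by $A\mapsto\mu(x+pA)/p$, and $\pi$ likewise. This reduces the claim to $x=0$ and $p=1$, with $\varepsilon/p$ in place of $\varepsilon$. Put $\ell=2/m$, so that $W=[-2\ell,2\ell]$.

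Both measures give mass at least $1$ to $(-\ell,0]$ and to $(0,\ell]$. For $|t|\ge\ell$, both bandwidths are therefore at most $2|t|$, and the integrands vanish.

For $|t|\le\ell$ and $0\le r\le2\ell$, the function $r\mapsto\pi(t-r/2,t+r/2]$ has slope between $m$ and $M$. It differs from the corresponding function for $\mu$ by at most $\varepsilon\le\frac12$. Hence

$$
\tfrac1M\le\rho_\pi(t)\le\tfrac1m,\qquad\rho_\mu(t)\ge\tfrac1{2M},\qquad|\rho_\mu(t)-\rho_\pi(t)|\le\varepsilon/m.
$$

Since $K$ is Lipschitz with compact support, $k$ is Lipschitz in each variable on $\{r\ge1/(2M)\}$, with a constant $\Lambda$ depending only on $M$ and $K$. So the first difference is at most $\Lambda(\varepsilon/m)\,\mu[-\ell,\ell]\le\Lambda(\varepsilon/m)(2\ell M+1)$.

Inclusion of intervals gives $|\rho_\pi(t)-\rho_\pi(s)|\le2|t-s|$. Thus $\varphi(t)=k(\rho_\pi(t),-t)$ is $3\Lambda$-Lipschitz on $[-\ell,\ell]$ and vanishes at both ends. The second difference is

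$$
\Big|\int_{[-\ell,\ell]}\varphi\,d(\mu-\pi)\Big|=\Big|\int_{-\ell}^{\ell}\varphi'(s)\,(\mu-\pi)(s,\ell]\,ds\Big|\le6\Lambda\ell\varepsilon.\qquad\square
$$

**THEOREM 4.2.** *Assume the conditions of Section 2, including those on $f$ and $K$. Let $0<a<b<B$, $p_n\to0$ and $np_n/\log(n)\to\infty$. Then*

$$
\sup_{[a,b]}|f_n-f_n^1|+\sup_{[a,b]}|f_n^1-f_n^2|=O\Big(\sqrt{\log(n)/(np_n)}\Big)\quad\text{a.s.},\tag{8}
$$

$$
\sup_{[a,b]}|f_n^2-f|=O(p_n).\tag{9}
$$

*In particular, $\sup_{[a,b]}|f_n-f|=O\big(\sqrt{\log(n)/(np_n)}+p_n\big)$ a.s.*

**PROOF.** For large $n$ and every $x\in[a,b]$, the window $W$ lies in $[0,B]$ and has $F$-mass at most $8Mp_n/m$.

For (8), apply Lemma 4.1 with $\mu=F_n$ and $\pi=F$. By (2) and (6), we may take $\varepsilon=\lceil8M/m\rceil\,\|F_n-F\|_{p_n}$, which is a.s. $O(\varepsilon_n)=o(p_n)$.

For (9), apply it with $\mu=F$ and with $\pi$ equal to $f(x)$ times Lebesgue measure. Now we may take $\varepsilon=32L_fp_n^2/m^2=o(p_n)$. Since $\rho_\pi\equiv p_n/f(x)$, we have $\Phi(\pi,\pi)=f(x)\int K=f(x)$. □

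On $[0,B]$, the hazard rate $h=f/F$ is Lipschitz and lies between $m$ and $M/F(B)$. Since (6) includes $H_n$, the same proof gives Theorem 4.2 with $H_n,H,h$ in place of $F_n,F,f$.
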